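# HOW MANY ADVERSARIES DOES DISCREPANCY-OPTIMAL META-LEARNING NEED?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Discrepancy-optimal meta-learning for domain generalization trains one adversarial classifier for each pair of its $N$ source domains. This work asks how far that quadratic cost can be reduced. The pairs are fixed in advance, and the normalized training objectives must be preserved up to additive error for every feature extractor.

For a bounded loss and $N\to\infty$, we bound the answer in terms of one number $\kappa$, the scale below which the $\mathcal Y$-discrepancy has infinite fat-shattering dimension. Any $o(N^2)$ nonnegatively weighted pairs have limiting error at least $\kappa/9$. For each fixed $\delta\in(0,1)$, an explicit set of $N^{1+\delta}$ pairs has limiting error $O(\kappa\log(2/\delta))$. This is optimal in the worst case: there are VC classes with arbitrarily small $\kappa>0$ on which every such set has limiting error $\Omega(\min\{1,\kappa\log(2/\delta)\})$. In particular, vanishing error is either achievable with $N^{1+o(1)}$ adversaries or requires $\Omega(N^2)$. For real-valued classifiers, the $o(1)$ cannot be removed in general.

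## 1 INTRODUCTION

A classifier trained on one distribution often fails on another. *Domain generalization* (DG) addresses this by training on several source domains without seeing the target (Blanchard et al., 2011). A common strategy is to learn features under which the sources look alike.

*Discrepancy-optimal meta-learning* (Anonymous, n.d.), called the source paper below, does this through a bilevel problem. Its inner loop sums the $\mathcal Y$-discrepancies among meta-source domains, and its outer loop sums those between the meta-sources and a meta-target. The source paper describes a tradeoff between performance and computation. One cost appears in its Algorithm 3, which maintains a separate adversarial classifier for each of the $\binom N2$ pairs of domains.

This work studies how many of those adversaries can be removed. Accuracy for one fixed feature extractor is not enough, because the extractor is trained against the adversaries that remain. It could align the monitored pairs and leave the others apart. We therefore require accuracy for all extractors at once.

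The resulting tradeoff is logarithmic. Let $\kappa$ be the critical scale of the discrepancy (Definition 2). With $N^{1+\delta}$ adversaries, the best limiting error, in the worst case over classifier classes, has order

$$\min\{1,\ \kappa\log(2/\delta)\}.$$

For the upper bound, we name the domains by matrices over a finite field and keep the pairs whose difference has low rank. Halving the rank roughly halves $\delta$ and changes the objective by at most $\kappa+o(1)$. For the lower bound, we construct VC classes whose discrepancy encodes the logarithm of an arbitrary graph distance.

These results concern the cost of representing the training objective. They neither use nor imply the source paper's generalization bound. They are asymptotic in $N$, and the lower bounds do not cover methods that choose new pairs during training.

## 2 RELATED WORK

**Domain generalization.** Adversarial alignment was developed by Ganin et al. (2016), and episodic training for DG by Li et al. (2018). The $\mathcal Y$-discrepancy appears in Mohri & Muñoz Medina (2012). Jia & Zhang (2024) study a bilevel method closely related to the source paper. Albuquerque et al. (2020) use $N$ one-versus-all discriminators, which changes the objective. Here the pairwise objective is kept.

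**Sparse sets of pairs.** Random pairs estimate the average distance in one fixed metric space (Indyk, 1999). The closest earlier work is Barhum et al. (2007), who require one set of pairs to work for all metrics. They obtain a multiplicative factor $k$ with $N^{1+\Theta(1/k)}$ pairs. Our Lemma 2 adapts their use of the shortest-path metric of the selected pairs. Expanders give linear-size sets in several structured cases: certain metric families up to a constant factor (Mendel & Naor, 2015), semi-algebraic relations (Fox et al., 2012), and positive semidefinite matrices (Bhattacharjee et al., 2024).

**Tools from elsewhere.** We use the common-threshold form of the fat-shattering dimension (Alon et al., 1997) and the disambiguation theorem of Alon et al. (2021). Step 2 of Lemma 1 is a uniform convergence estimate at the exact shattering scale. We claim no novelty for that step; see Alon et al. (2026) for sharp results of this kind.

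The rank metric was studied by Delsarte (1978), and our explicit matrices are Pauli matrices. The search for a constant gap that is independent of the size of the encoded pattern was suggested by amortized secret sharing (Applebaum & Arkis, 2018). That the logarithm of a metric is nearly an ultrametric is a standard observation (Gromov, 1987). Lemma 3 is the usual extraction of an indiscernible sequence (Shelah, 1990).

## 3 PRELIMINARIES

### 3.1 SET-UP

**Notations.** A feature extractor $f$ maps inputs into a feature space $\mathcal U$. A class $\mathcal G$ consists of classifiers, or *heads*, $g:\mathcal U\to[0,1]$. The loss $\ell$ takes values in $[0,1]$. Let $\mathfrak P$ be the set of distributions on $\mathcal U\times\{0,1\}$. For $P,Q\in\mathfrak P$, the error and the $\mathcal Y$-discrepancy are

$$\epsilon_P(g)=\mathbb E_{(u,y)\sim P}\,\ell(g(u),y),\qquad D(P,Q)=\sup_{g\in\mathcal G}|\epsilon_P(g)-\epsilon_Q(g)|.$$

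Thus $D$ is a pseudo-metric bounded by $1$. An *$n$-sample* is a list of $n$ labeled features, which we also regard as an empirical distribution.

**Objective.** Let $P_1,\dots,P_N$ be the images of the source samples under $f$. For $I,J\subseteq[N]$, put

$$\mathcal L(I,J)=\frac1{N^2}\sum_{i\in I,\,j\in J}D(P_i,P_j).$$

Take equal weights in Eqs. (9) and (10) of the source paper. Up to normalization, the inner objective for a meta-source set $I$ is $\mathcal L(I,I)$. The outer objective, summed over the possible meta-targets, is $\mathcal L(I,[N]\setminus I)$, evaluated at the extractor returned by the inner loop.

**Definition 1. (Scheme)** *A scheme is an array of weights $w_{ij}\ge0$, $i,j\in[N]$. Its graph has an edge $\{i,j\}$ when $i\ne j$ and $w_{ij}+w_{ji}>0$. Its size is the number of edges, and its error is*

$$\sup_{P_1,\dots,P_N\in\mathfrak P}\ \max_{I,J\subseteq[N]}\Big|\sum_{i\in I,\,j\in J}w_{ij}D(P_i,P_j)-\mathcal L(I,J)\Big|.$$

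*Write $\operatorname{err}(N,B)$ for the infimum of the error over schemes of size at most $B$.*

A scheme needs one adversary per edge.

### 3.2 THE CRITICAL SCALE OF DOMAIN DISCREPANCY

**Definition 2. (Critical Scale)** *A function $F$ of two arguments $\beta$-shatters $y_1,\dots,y_m$ if there is a threshold $\tau$ such that, for every $A\subseteq[m]$, some $x_A$ satisfies*

$$F(x_A,y_i)\ge\tau+\beta\quad(i\in A),\qquad F(x_A,y_i)\le\tau\quad(i\notin A).$$

*Let $\operatorname{fat}_F(\beta)$ be the supremum of such $m$. The critical scale of $(\mathcal G,\ell)$ is*

$$\kappa=\inf\{\beta>0:\operatorname{fat}_D(\beta)<\infty\}\in[0,1].$$

The objects shattered here are domains. Finite VC dimension of $\mathcal G$ does not force $\kappa=0$, as Theorem 3 shows.

## 4 APPROXIMATION GUARANTEES

We first prove an upper bound for every class, then give two lower bounds, and then compare with earlier results.

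### 4.1 BOUNDS ON THE NUMBER OF ADVERSARIES

Let $V=\mathbb F_q^{p\times p}$ with $q$ odd. Let $\mu_r$ be the uniform distribution on pairs $(x,y)\in V^2$ with $\operatorname{rank}(y-x)=r$, and write $\mu_r(F)$ for the mean of $F$ under it.

**Lemma 1. (Rank Doubling)** *Let $r=2^m$ with $m\ge2$ and $2r\le p$. If $F:V^2\to[0,1]$ has $\operatorname{fat}_F(\beta)\le d$, where $\beta>0$ and $d\ge1$, then*

$$|\mu_{2r}(F)-\mu_r(F)|\le\beta+C\sqrt{d/m}\,\ln m$$

*for an absolute constant $C$. See Appendix B.1 for the proof.*

The dimension $d$ affects only the vanishing term. The gain in rank is a factor of two however large $d$ is, so the number of steps needed does not depend on the class.

**Theorem 1. (Upper Bound for Every Class)** *Fix an integer $L\ge1$. The scheme in Algorithm 1 depends only on $N$ and $L$, and has size at most*

$$N^{1+2^{1-L}-4^{-L}+o(1)}.$$

*For every fixed $(\mathcal G,\ell)$, its error is at most $L\kappa+o(1)$. Hence, for every $\delta\in(0,1)$,*

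$$\limsup_{N\to\infty}\operatorname{err}(N,N^{1+\delta})\le\kappa\,\lceil\log_2(2/\delta)\rceil.\tag{1}$$

*See Appendix B.2 for the proof.*

For example, $N^{7/4+o(1)}$ adversaries give error $\kappa+o(1)$. No subquadratic budget improves this guarantee by more than a constant factor.

**Theorem 2. (Lower Bound for Every Class)** *For every $(\mathcal G,\ell)$, every $N\ge2$ and every $B\ge0$,*

$$\operatorname{err}(N,B)\ge\kappa/9-B/N^2.$$

*See Appendix B.3 for the proof.*

**Corollary 1. (Dichotomy)** *If $\kappa=0$, there are budgets $B(N)=N^{1+o(1)}$ with $\operatorname{err}(N,B(N))\to0$. If $\kappa>0$, error at most $\kappa/10$ requires at least $\kappa N^2/90$ adversaries.*

The first statement follows by letting $\delta$ decrease sufficiently slowly in (1). The second follows from Theorem 2.

It remains to show that the logarithm in (1) is necessary. We start with two metrics that a sparse graph cannot distinguish.

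**Lemma 2. (Two Metrics)** *Fix an integer $h\ge1$ and $\delta\in(0,1)$. For any graph on $[N]$ with at most $N^{1+\delta}$ edges, there are metrics $\rho_0\le\rho_1$ on $[N]$, with nonzero distances in $\{1,\dots,3^h\}$, that agree on every edge. For all but $o(N^2)$ pairs, uniformly over the graph,*

$$\rho_0(i,j)=1,\qquad\rho_1(i,j)\ge\min\{3^h,1/\delta\}.$$

*See Appendix B.4 for the proof.*

We realize the logarithms of these metrics as discrepancies, while keeping $\kappa$ small on all of $\mathfrak P$.

**Theorem 3. (Matching Lower Bound for VC Classes)** *For every integer $h\ge1$, there is a binary class of VC dimension $2h$ whose critical scale under the $0$–$1$ loss satisfies $1/(2h)\le\kappa\le2/h$, and for which, for every $\delta\in(0,1)$,*

$$\liminf_{N\to\infty}\operatorname{err}(N,N^{1+\delta})\ge\min\Big\{\frac14,\ \frac\kappa8\lceil\log_3(1/\delta)\rceil\Big\}.\tag{2}$$

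*See Appendix B.5 for the proof.*

The empty scheme has error at most $1$, and $\lceil\log_2(2/\delta)\rceil\le3\lceil\log_3(1/\delta)\rceil$. The upper and lower bounds for these classes therefore match within a factor of $24$, for all $h$ and $\delta$.

The proof of Theorem 3 uses only $I=J=[N]$, and it applies to any estimate computed from the selected discrepancies. Its samples have $2h$ examples each, with fixed labels. Thus all its instances can be produced from one training set with distinct inputs by changing only an unrestricted extractor $f$.

### 4.2 COMPARISON WITH RELATED BOUNDS

Table 1: Guarantees for a fixed set of pairs. The last three rows give limiting additive errors.

| | Applies to | Pairs | Error |
|---|---|---|---|
| Source paper | every class | $\binom N2$ | $0$ |
| Barhum et al. (2007) | all metrics, total sum | $N^{1+\delta}$ | factor $\Theta(1/\delta)$ |
| Bhattacharjee et al. (2024) | bounded positive semidefinite matrices | $O(N/\varepsilon^2)$ | additive $\varepsilon$ |
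| Theorem 1 | every class | $N^{1+\delta}$ | $O(\kappa\log(2/\delta))$ |
| Theorem 2 | every class | $o(N^2)$ | at least $\kappa/9$ |
| Theorem 3 | constructed VC classes | $N^{1+\delta}$ | $\Omega(\min\{1,\kappa\log(2/\delta)\})$ |

**Comparison with bounds for general metrics.** A constant multiplicative factor does not give small additive error. Corollary 1 identifies exactly when vanishing additive error is possible at subquadratic cost.

**Comparison with expander bounds.** The expander results give fewer pairs when their structural assumptions hold. Theorem 1 needs no such structure, and its proof applies to any $[0,1]$-valued function of two arguments. Section 6 shows that, in this generality, neither linear size nor a random choice of pairs suffices.

## 5 ALGORITHM

### 5.1 CHOOSING THE PAIRS

**Algorithm 1** Rank-metric scheme.

**Input:** $L\ge1$, and $N$ large enough that $k\ge L+2$ in line 1.

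1. Let $p=2^k$ be the largest power of two with $p^3\le\log_3N$.
2. Put $t=1+\lceil p^{-2}\log_3N\rceil$, $q=3^t$ and $V=\mathbb F_q^{p\times p}$.
3. Fix a map $\pi:V\to[N]$ whose fibers differ in size by at most one.
4. Put $r=p/2^L$.

**Output:** $w_{ij}=\Pr_{(x,y)\sim\mu_r}\{\pi(x)=i,\ \pi(y)=j\}$.

### 5.2 USE IN META-LEARNING

Keep one adversary for each edge, and use the weights $w$ in both loops. Suppose the scheme has error $\varepsilon$. For any meta-source set, a minimizer of the sparse inner objective is then within $2\varepsilon$ of optimal for the full inner objective. The outer objective is preserved within $\varepsilon$, whichever extractor the inner loop returns. One scheme therefore serves all meta-source sets at once.

## 6 EXAMPLES

Two further constructions describe the case $\kappa=0$. The first shows that the $o(1)$ in Corollary 1 can tend to zero arbitrarily slowly.

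**Theorem 4. (No Uniform Near-linear Budget)** *For every budget $B(N)\le N^{1+o(1)}$, there is a class of $[0,1]$-valued heads with $\kappa=0$ under the absolute loss such that $\operatorname{err}(N,B(N))\ge1/8$ for all large $N$. See Appendix B.6 for the proof.*

The second shows that the choice of pairs matters.

**Theorem 5. (Failure of Random Pairs)** *For every integer $s\ge2$, there is a binary class of VC dimension $2$ with $\kappa=0$ under the $0$–$1$ loss such that every scheme whose graph contains no $K_{s,s}$ has error at least $1/6-o(1)$. See Appendix B.7 for the proof.*

With $s=2$, this covers all expanders of girth greater than four. For random pairs, fix $\delta\in(0,1)$, take $s>2/(1-\delta)$, and keep each pair independently with probability $N^{\delta-1}$. The expected number of copies of $K_{s,s}$ is at most $N^{2s-(1-\delta)s^2}=o(1)$. These pairs therefore fail with high probability, whatever their weights. On the same class, $N^{1+o(1)}$ designed pairs have vanishing error.

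## 7 CONCLUSION

This work determines, up to a constant factor and in the worst case over classes, the limiting accuracy with which $N^{1+\delta}$ fixed adversaries can represent the objectives of discrepancy-optimal meta-learning. Quadratic cost is necessary for vanishing error exactly when $\kappa>0$. The vanishing term in Theorem 1 decays only as a power of $\log\log N$, so the construction is not a practical proposal for current benchmarks. Improving that term and finding the sharp constant in (1) remain open.

## REFERENCES

I. Albuquerque, J. Monteiro, M. Darvishi, T. Falk, and I. Mitliagkas. Generalizing to unseen domains via distribution matching. arXiv:1911.00804, 2020.

N. Alon, S. Ben-David, N. Cesa-Bianchi, and D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *Journal of the ACM*, 1997.

N. Alon, S. Hanneke, R. Holzman, and S. Moran. A theory of PAC learnability of partial concept classes. *FOCS*, 2021.

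N. Alon, S. Hanneke, S. Moran, and T. Waknine. Uniform convergence at optimal rate and scale. arXiv:2610.24336, 2026.

Anonymous. Discrepancy-optimal meta-learning for domain generalization. Manuscript under double-blind review, n.d.

B. Applebaum and B. Arkis. On the power of amortization in secret sharing: $d$-uniform secret sharing and CDS with constant information rate. *TCC*, 2018.

K. Barhum, O. Goldreich, and A. Shraibman. On approximating the average distance between points. *APPROX-RANDOM*, 2007.

R. Bhattacharjee, G. Dexter, C. Musco, A. Ray, S. Sachdeva, and D. Woodruff. Universal matrix sparsifiers and fast deterministic algorithms for linear algebra. *ITCS*, 2024.

G. Blanchard, G. Lee, and C. Scott. Generalizing from several related classification tasks to a new unlabeled sample. *NeurIPS*, 2011.

P. Delsarte. Bilinear forms over a finite field, with applications to coding theory. *Journal of Combinatorial Theory, Series A*, 1978.

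J. Fox, M. Gromov, V. Lafforgue, A. Naor, and J. Pach. Overlap properties of geometric expanders. *Journal für die reine und angewandte Mathematik*, 2012.

Y. Ganin et al. Domain-adversarial training of neural networks. *JMLR*, 2016.

M. Gromov. Hyperbolic groups. In *Essays in Group Theory*, 1987.

P. Indyk. Sublinear time algorithms for metric space problems. *STOC*, 1999.

C. Jia and Y. Zhang. Meta-learning the invariant representation for domain generalization. *Machine Learning*, 2024.

T. Kővári, V. Sós, and P. Turán. On a problem of K. Zarankiewicz. *Colloquium Mathematicum*, 1954.

D. Li, Y. Yang, Y.-Z. Song, and T. Hospedales. Learning to generalize: Meta-learning for domain generalization. *AAAI*, 2018.

P. Massart. Some applications of concentration inequalities to statistics. *Annales de la Faculté des Sciences de Toulouse*, 2000.

M. Mendel and A. Naor. Expanders with respect to Hadamard spaces and random graphs. *Duke Mathematical Journal*, 2015.

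M. Mohri and A. Muñoz Medina. New analysis and algorithm for learning with drifting distributions. *ALT*, 2012.

S. Shelah. *Classification Theory*, second edition. North-Holland, 1990.

## A TECHNICAL TOOLS

A *partial class* is a subset of $\{0,1,*\}^m$. It shatters a set of coordinates if every $0/1$ pattern occurs on that set.

**Proposition 1. (Disambiguation)** (Alon et al., 2021) *Let $m\ge2$ and $d\ge1$. Suppose a partial class shatters no $d+1$ coordinates. Then there is $H\subseteq\{0,1\}^m$ with $\ln|H|\le C_0d\ln^2m$ such that each member of the class agrees with some member of $H$ on all coordinates where it is not $*$. Here $C_0$ is absolute.*

**Proposition 2. (Finite Maximum)** (Massart, 2000) *For nonempty $H\subseteq\{0,1\}^m$ and independent uniform signs $\sigma_i$,*

$$\mathbb E\max_{b\in H}\sum_i\sigma_ib_i\le\sqrt{2m\ln|H|}.$$

The next tool bounds $\kappa$ in our three constructions. In each, $\mathcal U$ is countable, the loss is $|g(u)-y|$, and every head is nonzero on at most $K$ features for some fixed $K$. Under these assumptions,

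$$\epsilon_P(g)-\epsilon_Q(g)=z_0+\sum_uz(u)g(u),\qquad\sum_u|z(u)|\le2,\tag{3}$$

where $z_0=P(y=1)-Q(y=1)$ and $z(u)=P(u,0)-P(u,1)-Q(u,0)+Q(u,1)$.

**Lemma 3. (Homogeneous Witnesses)** *Under these assumptions, let $0<\beta<\kappa$. There is $n$ with the following property. For every $m\ge4$ and every map $c$ from ordered pairs of $n$-samples to a finite set, there are $n$-samples $S_1,\dots,S_m,T_1,\dots,T_m$ such that:*

*(a) $D(S_2,T_3)\ge D(S_3,T_2)+\beta$.*

*(b) Each of $c(S_i,T_j)$, $c(S_j,T_i)$, $c(S_i,S_j)$ and $c(T_i,T_j)$ is constant over $i<j$.*

*(c) Matching positions defines a bijection $\iota$ from the features occurring in $(S_2,T_3)$ to those occurring in $(S_3,T_2)$. Under $\iota$, the two pairs have the same coefficients in (3).*

*Proof.* If $\hat P$ is the empirical distribution of $n$ independent draws from $P$, then Cauchy–Schwarz gives

$$D(P,\hat P)\le|P(y=1)-\hat P(y=1)|+\sqrt{2K}\,\|P-\hat P\|_2.$$

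The expectation of the right side is at most $\eta=(1+\sqrt{2K})/\sqrt n$. So every domain is within $\eta$ of some $n$-sample. Choose $n$ with $\beta+4\eta<\kappa$.

Since $\operatorname{fat}_D(\beta+4\eta)=\infty$, there are arbitrarily long sequences of domains, each with a threshold $\tau$, such that $D(S_i,T_j)\ge\tau+\beta+4\eta$ for $i<j$ and $D(S_i,T_j)\le\tau$ for $i>j$. Replace each domain by a nearby $n$-sample. Then $D(S_i,T_j)\ge D(S_j,T_i)+\beta$ for all $i<j$.

Refine $c$ so that it also records all $2n$ labels and all equalities among the $2n$ features. Color each pair $i<j$ by the four values in (b). Ramsey's theorem gives a subsequence of length $m$ satisfying (a) and (b).

For (c), the identities $c(S_2,T_3)=c(S_3,T_4)=c(S_1,T_2)$ show that $S_2,S_3$ have the same labels and internal equalities, and so do $T_2,T_3$. Now fix one position in the $S$-samples and one in the $T$-samples, and call the features there $u_i$ and $v_j$. If $u_2=v_3$, then (b) gives $u_3=v_4=u_1=v_2$. If $u_3=v_2$, it gives $u_2=v_1=u_4=v_3$. Equalities across the two samples are therefore also preserved, which proves (c). ∎

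**How the lemma is used.** We let $c$ record a finite-valued quantity for every two positions. If two features of $(S_2,T_3)$ lie in the same sample, the identities above show that $\iota$ preserves this quantity. Otherwise they have the form $u_2,v_3$, and $\iota$ sends them to $u_3,v_2$. These images are joined by the path

$$u_3,\ v_4,\ u_1,\ v_2.\tag{4}$$

By (b), each of its three links has the same recorded quantity as $(u_2,v_3)$.

## B PROOF OF MAIN RESULTS

### B.1 PROOF OF LEMMA 1

**Step 1: every pattern occurs with ranks $r$ and $2r$.** Index $2r$ coordinates by $(v,e)\in\mathbb F_2^m\times\mathbb F_2$. For $a\in\{0,1\}^m$, let $X_a$ be the permutation matrix of $(v,e)\mapsto(v+a,e+1)$. For $i\in[m]$, let $Z_i$ be diagonal with entries $(-1)^{v_i}$.

The permutation has $r$ orbits of size two. On each orbit, $Z_i-X_a$ has the block

$$\begin{pmatrix}\xi&-1\\-1&(-1)^{a_i}\xi\end{pmatrix},\qquad\xi\in\{-1,1\}.$$

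This block is nonzero and has determinant $(-1)^{a_i}-1$. Since $q$ is odd,

$$\operatorname{rank}(Z_i-X_a)=r(1+a_i).$$

Pad all the matrices with zeros to size $p\times p$.

Let $\psi(X)=AXA'+R$, where $A,A'$ are uniform invertible matrices, $R$ is uniform in $V$, and the three are independent. Left and right multiplication acts transitively on the matrices of a given rank. Hence, for fixed $a$ and $i$,

$$(\psi(X_a),\psi(Z_i))\sim\mu_{r(1+a_i)}.\tag{5}$$

**Step 2: $F$ cannot follow the pattern.** Fix $\psi$ and put $G(a,i)=F(\psi(X_a),\psi(Z_i))$. Fix $\tau\in[0,1]$. For each $a$, form the partial vector whose $i$-th entry is $1$ if $G(a,i)\ge\tau+\beta$, is $0$ if $G(a,i)\le\tau$, and is $*$ otherwise. These vectors shatter no $d+1$ coordinates. Proposition 1 gives a set $H$ and vectors $b^a\in H$ with

$$\mathbf 1\{G(a,i)\ge\tau+\beta\}\le b^a_i\le\mathbf 1\{G(a,i)>\tau\}.$$

Take $a$ and $i$ independent and uniform. Proposition 2, applied to the signs $2a_i-1$ and to their negatives, gives

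$$\big|\mathbb E[b^a_i\mid a_i=1]-\mathbb E[b^a_i\mid a_i=0]\big|=\frac2m\Big|\mathbb E_a\sum_i(2a_i-1)b^a_i\Big|\le\eta,$$

where $\eta=\sqrt{8C_0d/m}\,\ln m$. So, for $e\in\{0,1\}$,

$$\Pr\{G\ge\tau+\beta\mid a_i=e\}\le\Pr\{G>\tau\mid a_i=1-e\}+\eta.$$

Integrating over $\tau\in[0,1]$ yields

$$\mathbb E[G\mid a_i=e]-\beta\le\mathbb E[G\mid a_i=1-e]+\eta.$$

Average over $\psi$ and apply (5) for both values of $e$. ∎

### B.2 PROOF OF THEOREM 1

The choices in Algorithm 1 give $N3^{p^2}\le|V|\le N3^{2p^2}$ and $p^2\le(\log_3N)^{2/3}$. Hence $|V|=N^{1+o(1)}$. Also $k=\Theta(\log\log N)$ and $q\ge3^p\to\infty$.

**Size.** A matrix of rank $r$ is specified by the positions of $r$ spanning rows, their entries, and the coefficients expressing the other rows. There are thus at most $2^pq^{r(2p-r)}$ such matrices. For $r=p/2^L$, the size of the scheme is at most

$$2^p|V|^{1+2^{1-L}-4^{-L}},$$

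which has the stated order.

**Error.** Fix $\beta>\kappa$ and put $d=\operatorname{fat}_D(\beta)<\infty$. Given $P_1,\dots,P_N$ and $I,J$, define

$$F(x,y)=D(P_{\pi(x)},P_{\pi(y)})\,\mathbf 1\{\pi(x)\in I,\ \pi(y)\in J\}.$$

Then $\operatorname{fat}_F(\beta)\le d+1$. Indeed, suppose $F$ shatters $d+2$ points. The empty pattern forces $\tau\ge0$, so every high entry is positive. All the shattered points therefore lie over $J$, and the witness of every nonempty pattern lies over $I$. The patterns containing the last point then show that $D$ shatters $d+1$ domains, a contradiction.

The weighted sum in Definition 1 equals $\mu_{p/2^L}(F)$. Applying Lemma 1 for $m=k-L,\dots,k-1$ compares it with $\mu_p(F)$.

The distribution $\mu_p$ is the uniform distribution on $V^2$ conditioned on $y-x$ being invertible. A uniform matrix is singular with probability at most $\sum_{j\ge1}q^{-j}=1/(q-1)$. Finally, the image of the uniform distribution on $V^2$ under $\pi\times\pi$ is within total variation distance $N/|V|$ of uniform on $[N]^2$. The error is therefore at most

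$$L\beta+CL\sqrt{\frac{d+1}{k-L}}\,\ln k+\frac1{q-1}+3^{-p^2}.$$

Let $N\to\infty$ and then $\beta\downarrow\kappa$. For (1), take $L=\lceil\log_2(2/\delta)\rceil$. Then $2^{1-L}-4^{-L}<\delta$, so the size is at most $N^{1+\delta}$ for large $N$. ∎

### B.3 PROOF OF THEOREM 2

There is nothing to prove if $\kappa=0$. Otherwise fix $0<\beta<\kappa$ and a scheme of size at most $B$. Split $[N]$ as evenly as possible into $I$ and $J$, so that $|I||J|\ge2N^2/9$. Assign to $J$ a family of domains that is $\beta$-shattered at some threshold $\tau$.

Choose the domains in $I$ in two ways. In the first, $D(P_i,P_j)\le\tau$ on the edges between $I$ and $J$, and $D(P_i,P_j)\ge\tau+\beta$ on the other pairs in $I\times J$. In the second, these conditions are reversed. Shattering permits both choices.

Since the weights are nonnegative, the weighted sum over $I\times J$ is no larger in the first case than in the second. But the first value of $\mathcal L(I,J)$ minus the second is at least

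$$\frac{\beta(|I||J|-B)-B}{N^2}\ge\frac{2\beta}9-\frac{2B}{N^2}.$$

The error in one of the two cases is at least half this amount. Let $\beta\uparrow\kappa$. ∎

### B.4 PROOF OF LEMMA 2

Let $I$ be the set of vertices of degree at most $\Delta=N^\delta\ln N$. At most $2N/\ln N$ vertices lie outside $I$.

In both metrics, give distance $3^h$ to each pair of distinct vertices not contained in $I$. For distinct vertices in $I$, let $\rho_0=1$, and let $\rho_1$ be the shortest-path distance in the graph induced on $I$, truncated at $3^h$. These are metrics, they satisfy $\rho_0\le\rho_1$, and they agree on the edges.

Let $j$ be the largest integer smaller than $1/\delta$. In the induced graph, at most $(j+1)\Delta^j=o(N)$ vertices are within distance $j$ of any given vertex. All other vertices of $I$ are at graph distance at least $1/\delta$ from it. ∎

### B.5 PROOF OF THEOREM 3

**Step 1: the class.** Let $(W,\rho)$ be the disjoint union of one copy of every finite metric space with nonzero distances in $\{1,\dots,3^h\}$. Put distance $3^h$ between different copies. Define the *level* of two points by

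$$\lambda(x,x')=\lceil\log_3\max\{1,\rho(x,x')\}\rceil\in\{0,\dots,h\}.$$

The triangle inequality gives

$$\lambda(x_0,x_3)\le1+\max\{\lambda(x_0,x_1),\lambda(x_1,x_2),\lambda(x_2,x_3)\}.\tag{6}$$

Let $\mathcal U=W\times[h]\times\{0,1\}$. The level of two features is that of their first coordinates. For finite $A\subseteq\mathcal U$, let $\lambda(A)$ be the largest level within $A$, with $\lambda(\emptyset)=0$. Call $A$ *admissible* if

$$|A|\le2h-\lambda(A).$$

Let $\mathcal G$ consist of the indicators of admissible sets. Subsets of admissible sets are admissible, and so is every set of size at most $h$. The $2h$ features over one point of $W$ are shattered, and no admissible set is larger. The VC dimension is therefore $2h$.

**Step 2: its discrepancies.** For $x\in W$, let $R_x$ be the sample of the $2h$ features over $x$, each labeled by its last coordinate.

For $x\ne x'$, apply (3) to $(R_x,R_{x'})$. Here $z_0=0$. The coefficient $z$ equals $1/(2h)$ on $h$ features over $x$ and $h$ features over $x'$, and equals $-1/(2h)$ on the other $2h$ features over these points. For either sign, the largest admissible set of features with that sign has size $2h-\lambda(x,x')$. Hence

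$$D(R_x,R_{x'})=1-\frac{\lambda(x,x')}{2h}.\tag{7}$$

Every symmetric assignment of distances $1$ and $2$ to distinct points is a metric, and these distances have levels $0$ and $1$. By (7), $D$ shatters arbitrarily large sets at scale $1/(2h)$. Thus $\kappa\ge1/(2h)$.

**Step 3: $\kappa\le2/h$.** Let $0<\beta<\kappa$. Apply Lemma 3 with $m=4$ and with $c$ recording all levels. By (4) and (6), the map $\iota$ increases the level of any two features by at most one.

Let an admissible set $A$ attain $D(S_2,T_3)$. We may assume that it contains only features occurring in these samples. Then $\lambda(\iota A)\le\lambda(A)+1$.

If $\iota A$ is admissible, Lemma 3(c) gives $D(S_3,T_2)\ge D(S_2,T_3)$. Otherwise $|\iota A|>h$, and deleting any one element makes it admissible. Delete the element with the smallest $|z|$. By (3), this changes the difference of errors by at most $2/h$. In both cases,

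$$D(S_3,T_2)\ge D(S_2,T_3)-2/h.$$

Lemma 3(a) now gives $\beta\le2/h$. Hence $\kappa\le2/h$.

**Step 4: the error.** Given a scheme of size at most $N^{1+\delta}$, take the two metrics of Lemma 2 for its graph. Embed each in $W$ and use the samples $R_x$ as the $N$ domains. By (7), the two instances have the same discrepancy on every edge. Their values of $\mathcal L([N],[N])$ differ by at least

$$\frac{\min\{h,\lceil\log_3(1/\delta)\rceil\}}{2h}-o(1).$$

The error on one instance is at least half of this. Since $1/(4h)\ge\kappa/8$, inequality (2) follows. ∎

### B.6 PROOF OF THEOREM 4

**Step 1: the class.** Apply Lemma 2 with $\delta=3^{-h}$ for each $h\ge1$. This gives integers $N_1<N_2<\cdots$ with the following property. For $N\ge N_h$ and any graph with at most $B(N)$ edges, the two metrics have levels $0$ and $h$, respectively, on at least $N^2/2$ ordered pairs.

Let $W_h$ be the space of Appendix B.5, restricted to copies with at most $N_{h+1}$ points. It is finite. Let $\mathcal U$ be the disjoint union of the parts $W_h\times\{0,1\}$. Define

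$$\phi(u,v)=\begin{cases}1-\lambda(u,v)/(2h)&\text{if }u,v\text{ both lie in part }h,\\[2pt]1/2&\text{otherwise.}\end{cases}$$

Thus $1/2\le\phi\le1$ and $\phi(u,u)=1$. A head is any $g$ that, for some $u,v$ (possibly equal), vanishes outside $\{u,v\}$ and satisfies $0\le g\le\phi(u,v)$.

**Step 2: the error.** For $x\in W_h$, let $R_x$ consist of $(x,0)$ with label $0$ and $(x,1)$ with label $1$. For distinct $x,x'\in W_h$, Eq. (3) has $z_0=0$, two coefficients $1/2$ and two coefficients $-1/2$. Each sign occurs once over $x$ and once over $x'$. Therefore (7) holds again.

For $N_h\le N<N_{h+1}$, the two metrics give instances that agree on all edges. Their total objectives differ by at least $\frac12\cdot\frac12$. The error is thus at least $1/8$.

**Step 3: $\kappa=0$.** Suppose $0<\beta<\kappa$, and fix an integer $h_0>4/\beta$. Call a feature *early* if it lies in a part $h\le h_0$. There are finitely many early features. Apply Lemma 3 with $m=4$. Let $c$ record $\lfloor h_0\phi\rfloor$ for every two positions, which positions hold early features, and the identities of those features.

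We claim that, for all features $u,v$ of $(S_2,T_3)$,

$$\phi(\iota u,\iota v)\ge\phi(u,v)-2/h_0.\tag{8}$$

Within one sample this follows from the recorded values. It remains to consider $u_2,v_3$. Every link of the path (4) has $\phi\ge\phi(u_2,v_3)-1/h_0$. There are three cases.

- If $u_3$ is early, then $u_3=u_1$, so $(u_3,v_2)$ is itself a link.
- If some link has $\phi=1/2$, then (8) follows from $\phi(u_3,v_2)\ge1/2$.
- Otherwise the path lies in one part $h>h_0$. By (6), $\phi(u_3,v_2)$ is at least the smallest value on a link minus $1/(2h)$.

This proves (8).

Take any head and set it to zero outside the features of $(S_2,T_3)$. It is then supported on two such features $u,v$, possibly equal, and bounded by $\phi(u,v)$. Transport it by $\iota$ and truncate its values at $\phi(\iota u,\iota v)$. The result is a head. By (3) and (8), the difference of errors changes by at most $4/h_0<\beta$. This contradicts Lemma 3(a). ∎

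### B.7 PROOF OF THEOREM 5

**Step 1: the class.** Let $\Gamma$ be the disjoint union of one copy of every finite graph containing no $K_{s,s}$. Let $\mathcal U=V(\Gamma)\times\{0,1\}$. The heads are the indicators of sets of size at most one, and of two-element sets whose underlying vertices are adjacent. The VC dimension is $2$.

Define $R_x$ as in Appendix B.6. For $x\ne x'$, Eq. (3) gives $D(R_x,R_{x'})=1$ if $x,x'$ are adjacent, and $1/2$ otherwise.

**Step 2: the error.** Consider a scheme whose graph contains no $K_{s,s}$. It has $o(N^2)$ edges (Kővári et al., 1954). Put $\omega=\sum_{i\ne j}w_{ij}$.

Place the domains first on a copy of the empty graph and then on a copy of the scheme's graph. The full objective is $1/2+o(1)$ in both cases, while the weighted sums are $\omega/2$ and $\omega$. For every $\omega$,

$$\max\{|\omega/2-1/2|,\ |\omega-1/2|\}\ge1/6.$$

**Step 3: $\kappa=0$.** Suppose $0<\beta<\kappa$. Apply Lemma 3 with $m=2s$, letting $c$ record equality and adjacency of underlying vertices. We show that $\iota$ sends adjacent features to adjacent features. This is immediate within one sample, so suppose $u_2,v_3$ are adjacent. Then $u_i,v_j$ are adjacent for all $i<j$.

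By Lemma 3(b), the underlying vertices of the sequence $(u_i)$ are either all equal or all distinct. The same holds for $(v_j)$. If both sequences had distinct vertices, then $u_1,\dots,u_s$ and $v_{s+1},\dots,v_{2s}$ would form a $K_{s,s}$. So one sequence has a constant underlying vertex. Adjacency of $(u_1,v_2)$ or of $(u_3,v_4)$, respectively, then gives adjacency of $(u_3,v_2)$.

Thus $\iota$ carries every head supported on the features of $(S_2,T_3)$ to a head. By Lemma 3(c), $D(S_3,T_2)\ge D(S_2,T_3)$, contradicting Lemma 3(a). ∎
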